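# Interventional Markov Equivalence Classes of Randomly Ordered Graphs: Tight Bounds for Every Skeleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal directed acyclic graph (DAG) can be learned only up to its interventional Markov equivalence class. Katz, Shanmugam, Squires and Uhler showed that for a randomly ordered Erdős–Rényi graph of constant density, three quantities have bounded expectation: the number of interventions needed, the log-size of the Markov equivalence class, and the number of unoriented edges. We determine exactly which skeletons can replace the Erdős–Rényi graph in each of these statements. For an arbitrary skeleton, we prove lower bounds in terms of degrees and neighborhood differences, and we show that each expectation is bounded if and only if its lower bound is. For the number of interventions, a non-adaptive design matches the lower bound up to a universal constant. Under a random order, therefore, neither adaptivity nor knowledge of the true DAG saves more than a constant factor. At density 1/2, we exhibit a geometric skeleton that needs $\Theta(\log n)$ interventions, and we show that an eigenvalue bound guarantees a bounded number only if it has the optimal order $\sqrt n$.

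## 1 Introduction

Observational data determines a causal DAG up to its *Markov equivalence class* (MEC), and the remaining edge directions must be found by interventions. In the worst case an MEC on $n$ nodes has $n!$ members, and linearly many single-node interventions are required.

Katz et al. (2019) found a very different picture for *random order DAGs*, which are obtained by orienting an Erdős–Rényi graph of constant density along a uniformly random permutation. There the expected number of interventions, the expected log-MEC size and the expected number of unoriented edges all converge to constants. They concluded that dense causal networks generally need few interventions.

Their model has two sources of randomness. The random order expresses ignorance about what causes what. The random skeleton is a much stronger assumption, since it excludes geometry, clusters and hubs. Their proofs rely on it throughout: they fix the order and use the independence of the edges. The skeleton is also the part of the model that an experimenter can observe. It is therefore natural to ask how far the results extend when the skeleton is given and only the order is random.

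We answer this question for every skeleton. Our contributions are the following.

1. We prove a lower bound for each of the three expectations, given by an explicit sum over the skeleton. Each expectation stays bounded if and only if its sum does (Theorem 1).
2. For the number of interventions, the lower bound is tight up to a universal constant. When it diverges, the probability that a fixed number of interventions identifies the DAG tends to zero. For the other two metrics, the upper and lower bounds differ by one explicit factor, and both ends are attained (Theorem 2).
3. On every skeleton, a non-adaptive design that sees only the essential graph is within a constant factor, in expectation, of an oracle that knows the DAG (Theorem 3). For worst-case orders, this factor is $\Theta(n)$ for non-adaptive designs and $\Theta(\log n)$ for adaptive ones.
4. We locate the boundary of the constant-density phenomenon. Geometric skeletons need $\Theta(\log n)$ interventions in dimension one and $\Theta(1)$ in higher dimensions (Theorem 4). Regular skeletons of density about $1/2$ with nontrivial eigenvalues at most $\lambda$ in absolute value need $O(\lambda^2/n)$ interventions, and this is tight (Theorem 5).

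The proofs not given in the main text are in Appendix A.

**Related Work:** Earlier average-case results concern particular random graph models. Hu et al. (2014) and Katz et al. (2019) treat Erdős–Rényi skeletons. Schmid and Sly (2022) show that the MEC size of a uniformly random DAG has bounded moments. Jahn et al. (2025) prove lower bounds on the MEC size of sparse random DAGs. Engel and Schmid (2026) analyze preferential attachment DAGs, ordered by arrival time. We know of no earlier characterization for a general skeleton under a random order.

For worst-case DAGs, Kocaoglu et al. (2017) characterize the non-adaptive designs that identify every member of an MEC. Choo et al. (2022) show that an oracle must intervene on a vertex cover of the covered edges, and that adaptive search loses a tight factor $\Theta(\log n)$ against this oracle. Choo and Shiragur (2023) determine the loss for any number of rounds, which is $\Theta(n)$ for one round.

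We take the use of disjoint covered edges as a lower bound certificate from Choo et al. (2022) and Jahn et al. (2025). Our upper bound uses a switching argument, a standard method for random graphs (see McKay and Wormald, 1990), which we apply to orderings.

## 2 Preliminaries and Definitions

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

### 2.1 Random Order DAGs on a Fixed Skeleton

Let $H=(V,E)$ be a simple graph with $n$ vertices, none of them isolated. Write $N(v)$ for the neighborhood of $v$, and put $N[v]=N(v)\cup\{v\}$ and $d_v=|N(v)|$.

Give the vertices independent uniform times $t_v\in[0,1]$, and direct each edge from its earlier to its later endpoint. The resulting DAG $G$ is the **random order DAG on $H$**. We write $\mathrm{Pa}(v)$ for the set of parents of $v$ in $G$.

### 2.2 Observational and Interventional Markov Equivalence

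The essential graph $\mathrm{Ess}(G)$ keeps the direction of an edge if all DAGs in the MEC of $G$ agree on it. The other edges are *unoriented*. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. We use four standard facts.

- **(F1)** Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures, that is, the same induced subgraphs $a\to b\leftarrow z$ (Verma and Pearl, 1990).
- **(F2)** $\mathrm{Ess}(G)$ has no partially directed cycle and no induced subgraph $a\to b-z$. Its unoriented edges form a chordal graph (Andersson et al., 1997).
- **(F3)** Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995).
- **(F4)** Given observational data and single-node interventions on a set $R$, the interventional MEC (I-MEC) consists of the members of the MEC that agree with $G$ on all edges meeting $R$ (Hauser and Bühlmann, 2012).

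### 2.3 Metrics of Interest

We study the metrics of Katz et al. (2019), together with one more.

1. $X$ is the number of unoriented edges of $\mathrm{Ess}(G)$, and $L$ is the size of the MEC.
2. $I$ is the least number of single-node interventions after which the I-MEC is $\{G\}$.
3. $X(r)$ is the least number of edges left unoriented by at most $r$ interventions, and $L(r)$ is the I-MEC size for a minimizing set. The indicator of $X(r)=0$ is $\mathit{isuEss}(r)$.
4. $J$ is the size of a minimum vertex cover of the unoriented edges of $\mathrm{Ess}(G)$. By (F4), $I\le J$.

### 2.4 Parameters of the Skeleton

For an edge $uv$, let $\Delta_{uv}=|N(u)\,\triangle\,N(v)|$. This symmetric difference contains $u$ and $v$, so $2\le\Delta_{uv}\le d_u+d_v$. We write $S_{uv}$ for the set of its other elements. Define

$$
\theta_{uv}=\frac{1}{\Delta_{uv}(d_u+d_v)},\qquad
\tau=\sum_{uv\in E}\theta_{uv},\qquad
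w_u=\sum_{v\in N(u):\ d_v\le d_u}\frac1{d_v}.
$$

The sum $\tau$ gives most weight to adjacent vertices whose neighborhoods are small or similar. The number $w_u$ is large when $u$ is a hub with many neighbors of low degree. The three parameters that govern our metrics are

$$
\Phi_I=\tau+\sum_u\frac{\min\{1,w_u\}}{d_u},\qquad
\Phi_L=\tau+\sum_u\frac{\log_2(1+w_u)}{d_u},\qquad
\Phi_X=\tau+\sum_u\frac{w_u}{d_u}.
$$

## 3 Main Results

**Theorem 1.** *For every skeleton $H$,*

$$
\begin{aligned}
c\,\Phi_I&\le \mathbb E[I]\le\mathbb E[J]\le C\,\Phi_I,\\
c\,\Phi_L&\le \mathbb E[\log_2L]\le C(1+\tau)\,\Phi_L,\\
c\,\Phi_X&\le \mathbb E[X]\le C(1+\tau)\,\Phi_X .
\end{aligned}
$$

*Moreover, for all $r=0,1,2,\dots$, we have $\mathbb E[X(r)]\ge\mathbb E[\log_2L(r)]\ge c\,\Phi_I-r$ and*

$$
1-\frac{C\,\Phi_I}{r+1}\le \mathbb E[\mathit{isuEss}(r)]\le 68\Big(\frac{r+1}{\Phi_I}\Big)^{1/3}.
$$

Each of the three parameters is at least $\tau$. Hence, along any sequence of skeletons, $\mathbb E[I]$, $\mathbb E[\log_2L]$ and $\mathbb E[X]$ are bounded exactly when $\Phi_I$, $\Phi_L$ and $\Phi_X$ are, respectively.

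**Remark:** These are three different conditions. For $s$ disjoint stars with $k\ge2$ leaves each, the parameters have orders $s/k$, $(s\log k)/k$ and $s$.

The proof has three parts. a) Section 3.1 describes how unoriented edges pass from a vertex to its children. b) Section 3.2 finds many disjoint covered edges, which gives the lower bounds. c) Section 3.3 proves the upper bounds. The difficulty in c) is that being unoriented is not a local property of an edge, and an unoriented edge can be far from covered. A switching argument shows that, on average, such edges account for at most half of the relevant total.

### 3.1 Structure of the Unoriented Edges

Let $K(v)$ be the set of parents of $v$ whose edge to $v$ is unoriented. If $K(v)\neq\emptyset$, let $\pi(v)$ be the last parent of $v$, and put $D(v)=\mathrm{Pa}(\pi(v))\setminus N(v)$. The next two lemmas hold for every graph and every ordering. Part (d) below is Lemma 1 of Katz et al. (2019).

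**Lemma 1.**

*(a) If $y\in K(v)$, then every later parent of $v$ lies in $K(v)$.*

*(b) If $K(v)\ne\emptyset$ and $u=\pi(v)$, then*
$$\mathrm{Pa}(v)\setminus\{u\}=\mathrm{Pa}(u)\setminus D(v),\qquad D(v)\subseteq K(u),\qquad |K(v)|\le|K(u)|+1-|D(v)|.$$
*In particular, $u\to v$ is covered if $D(v)=\emptyset$.*

*(c) An edge that is unoriented for $G$ is unoriented for every induced subgraph of $G$ containing it.*

*(d) An edge that is unoriented for the subgraph induced on an initial segment of the ordering is unoriented for $G$.*

For $F\subseteq V$, let $Z_F$ be the number of covered edges $a\to b$ of the DAG $G-F$ for which $a$ has at least two parents in $G-F$. This variable does not depend on the times of the vertices in $F$.

**Lemma 2.** *If $|F|\le2$, then $|K(v)|\le 8+Z_F$ for every vertex $v$.*

### 3.2 Lower Bounds

Let $\mu$ be the largest number of vertex-disjoint covered edges in $G$. Reversing one of them leaves the others covered, and at least $\mu-r$ of them avoid any given $r$ targets. By (F3) and (F4),

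$$
I\ge\mu,\qquad X(r)\ge\log_2L(r)\ge\mu-r. \tag{1}
$$

**Lemma 3.** *We have $\mathbb E[\mu]\ge\Phi_I/2000$, and $\mathbb P(\mu\le r)\le68\,((r+1)/\Phi_I)^{1/3}$ for all $r\ge0$.*

A hub contributes at most one edge to a matching, but it can contribute more to $X$ and $L$.

**Lemma 4.** *We have $\mathbb E[X]\ge\frac12\sum_u w_u/d_u$ and $\mathbb E[\log_2L]\ge\frac1{20}\sum_u\log_2(1+w_u)/d_u$.*

### 3.3 Upper Bounds

Call $v$ **deep** if $K(v)\ne\emptyset$ and $v$ has at least two parents. For $M\in\{24,\infty\}$, define

$$
W_M=\sum_{v\text{ deep}}\min\{|K(v)|,M\}.
$$

Thus $W_{24}$ bounds the number of deep vertices, and $W_\infty$ counts the unoriented edges entering them. Let $W_M'$ be the part of this sum that comes from vertices with $|D(v)|<12$. For these vertices the edge $\pi(v)\to v$ is nearly covered, and a local computation applies.

**Lemma 5.** *We have $\mathbb E[W'_{24}]\le C\tau$ and $\mathbb E[W'_\infty]\le C\tau(1+\tau)$. Also, $\mathbb E[Z_F]\le C\tau$ whenever $|F|\le2$.*

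The following lemma is the key step.

**Lemma 6 (Switching).** *For $M\in\{24,\infty\}$, we have $\mathbb E[W_M]\le2\,\mathbb E[W'_M]$.*

To handle vertices with a single parent, let $\mathcal R_u$ be the event that $K(u)=\mathrm{Pa}(u)$.

**Lemma 7.** *We have $\mathbb P(\mathcal R_u)\le C(1+\tau)/d_u$.*

*Proof.* On $\mathcal R_u$, Lemma 2 gives $|\mathrm{Pa}(u)|\le8+Z_{\{u\}}$. Given $t_u=x$, the number of parents of $u$ is binomial with mean $d_ux$, and the law of $Z_{\{u\}}$ does not depend on $x$. By the Chernoff bound,

$$
\mathbb P(\mathcal R_u)\le\int_0^1\Big(e^{-d_ux/8}+\mathbb P\big(8+Z_{\{u\}}\ge d_ux/2\big)\Big)dx\le\frac{24+2\,\mathbb E[Z_{\{u\}}]}{d_u}.
$$

Now apply Lemma 5. ∎

*Proof of Theorem 1.* The lower bounds on $I$, $L$, $X$, $L(r)$ and $X(r)$, and the upper bound on $\mathbb E[\mathit{isuEss}(r)]$, follow from (1) and Lemmas 3 and 4.

For the upper bounds, note that an unoriented edge $u\to v$ either enters a deep vertex or satisfies $\mathrm{Pa}(v)=\{u\}$. Let $B$ count the edges with $\mathrm{Pa}(v)=\{u\}$ and $d_v>d_u$. Such a pair is counted with probability $1/(d_v(d_v+1))\le4\theta_{uv}$, so $\mathbb E[B]\le4\tau$.

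Let $Y_u$ count the vertices $v$ with $\mathrm{Pa}(v)=\{u\}$ and $d_v\le d_u$. If one of these edges is unoriented, then $D(v)=\mathrm{Pa}(u)$, so $\mathcal R_u$ holds by Lemma 1(b). Hence

$$
\begin{aligned}
X&\le W_\infty+B+\sum_u\mathbf 1_{\mathcal R_u}Y_u,\\
\log_2L&\le W_\infty+B+\sum_u\mathbf 1_{\mathcal R_u}\log_2(1+Y_u),\\
J&\le W_{24}+B+\sum_u\mathbf 1_{\{|\mathrm{Pa}(u)|\le1\}}\min\{1,Y_u\}.
\end{aligned}\tag{2}
$$

For the second line, the vertices counted by $Y_u$ are pairwise non-adjacent. By (F1), an equivalent DAG therefore reverses at most one of their edges to $u$.

For the third line, take all deep vertices, the heads of the edges counted by $B$, and all $u$ with $Y_u\ge1$ and at most one parent. This is a vertex cover of the unoriented edges, because a vertex $u$ that satisfies $\mathcal R_u$ and has at least two parents is deep.

Now condition on the initial segment of the ordering that ends at $u$. This determines $\mathrm{Pa}(u)$ and, by Lemma 1(c) and (d), the event $\mathcal R_u$. For a neighbor $v$, the conditional probability that $\mathrm{Pa}(v)=\{u\}$ is either $0$ or $1/d_v$. So the conditional mean of $Y_u$ is at most $w_u$. By Jensen's inequality, we may replace $Y_u$ by $w_u$ when taking expectations in (2).

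The three upper bounds now follow from Lemmas 5–7 and from $\mathbb P(|\mathrm{Pa}(u)|\le1)=2/(d_u+1)$. Markov's inequality for $I$ gives the lower bound on $\mathbb E[\mathit{isuEss}(r)]$. ∎

### 3.4 Tightness of the Bounds

The factor $1+\tau$ in Theorem 1 cannot be reduced by more than a constant.

**Theorem 2.** *Each of the four bounds on $\mathbb E[\log_2L]$ and $\mathbb E[X]$ in Theorem 1 is attained, up to an absolute constant, by skeletons with arbitrarily large $\tau$.*

## 4 Results on Interventional Design Algorithms

The metric $I$ refers to targets chosen with knowledge of $G$, whereas an experimenter starts from $\mathrm{Ess}(G)$. Consider the standard design that intervenes on a minimum vertex cover of the unoriented edges. It is non-adaptive. It depends only on the unoriented edges, so it is downstream-independent in the sense of Katz et al. (2019). These edges form a chordal graph, so the design can be computed in polynomial time (Gavril, 1972).

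**Theorem 3.** *There is an absolute constant $C$ with the following property. On every skeleton, the expected number of interventions made by the vertex cover design is at most $C$ times that of any procedure that fully orients the random order DAG by single-node interventions. This holds even if the procedure is adaptive, is randomized, or knows $G$.*

*Proof.* The design makes $J$ interventions, and any such procedure makes at least $I$. Theorem 1 gives $\mathbb E[J]\le C\,\mathbb E[I]$. ∎

**Remark:** No such inequality holds order by order. A directed path has $I=1$ and $J=\lfloor n/2\rfloor$.

## 5 Discussion of the Results

### 5.1 Skeletons with Comparable Degrees

Suppose that the degrees of adjacent vertices differ by at most a fixed factor $\kappa$. Then

$$
\sum_u\frac{w_u}{d_u}\le\sum_{uv\in E}\frac2{d_ud_v}\le8\kappa\tau,
$$

so all three parameters have order $\tau$. If $\tau$ stays bounded, so do all three expectations. If $\tau\to\infty$, they all diverge, even after any fixed number $r$ of optimal interventions, and $\mathbb E[\mathit{isuEss}(r)]\to0$.

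The bounded case includes the skeletons of Katz et al. (2019). More generally, let the edges be independent, with probabilities in $[\delta,1-\delta]$ for a fixed $\delta>0$. Outside an event of exponentially small probability, all $d_u$ and $\Delta_{uv}$ are at least $\delta n/2$, and then $\kappa$ and $\tau$ are bounded. The exceptional event is negligible because $I$, $\log_2L$ and $X$ are at most $n^2$.

### 5.2 Geometric Skeletons

Fix $k\ge1$ and $0<\alpha<1/3$. Take the vertex set $\mathbb Z_m^k$, so that $n=m^k$, and join two vertices if their cyclic distance is at most $\alpha m$ in every coordinate. The density tends to $(2\alpha)^k$ as $m\to\infty$.

**Theorem 4.** *If $k=1$, then $\mathbb E[I]=\Theta(\log n)$, both $\mathbb E[\log_2L]$ and $\mathbb E[X]$ are $\Omega(\log n)$, and $\mathbb E[\mathit{isuEss}(r)]\to0$ whenever $r=o(\log n)$. If $k\ge2$, all three expectations are $\Theta(1)$.*

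For $k=1$ and $\alpha=1/4$ the density tends to $1/2$. At the same density, Katz et al. (2019) obtain the numerical bound $3.497$ on $\mathbb E[X]$ for Erdős–Rényi skeletons.

### 5.3 Pseudorandom Skeletons

Many properties of dense Erdős–Rényi graphs hold for all quasirandom graphs. Needing a bounded number of interventions is not one of them. For a $d$-regular graph, let $\lambda$ be the largest absolute value of an adjacency eigenvalue on the orthogonal complement of the constant vector. At constant density, quasirandomness means $\lambda=o(n)$, and the smallest possible order of $\lambda$ is $\sqrt n$.

**Theorem 5.** *(a) Every $d$-regular skeleton, with $\rho=d/n$, satisfies*

$$
\frac{c}{\rho(1-\rho)}\le\mathbb E[I]\le\frac{C\,(1+\lambda^2/d)}{\rho(1-\rho)}.
$$

*(b) For every integer $k\ge2$ and every prime $p\equiv1\pmod 4$, there is a regular skeleton on $n=kp$ vertices with $|\rho-\frac12|\le\frac1{2p}$, $\lambda\le\sqrt{kn}$ and $\mathbb E[I]\ge ck$.*

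By (a) and Section 5.1, all three expectations are bounded at constant density if $\lambda=O(\sqrt n)$. This holds, for example, for Paley graphs. By (b), no bound on $\lambda$ of larger order suffices. Letting $p$ grow slowly in (b) even gives quasirandom skeletons that need $n^{1-o(1)}$ interventions.

### 5.4 The Best Skeleton of a Given Density

Finally, we bound how much any choice of skeleton can help.

**Theorem 6.** *Every skeleton of density $\rho=2|E|/n^2$ satisfies $\mathbb E[I]\ge c\rho/(1-\rho)$. Complete bipartite graphs and balanced complete multipartite graphs attain this bound up to an absolute constant.*

## 6 Conclusion

We characterized the skeletons on which a random causal order leads to a bounded expected number of interventions, log-MEC size, or number of unoriented edges. The criteria depend only on degrees and on the neighborhood differences of adjacent vertices, so they can be checked from observational data. The same analysis shows that the simplest non-adaptive design is optimal on average, up to a constant, on every skeleton.

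We did not optimize the constants, and our bounds do not replace the numerical estimates available for Erdős–Rényi skeletons. For $r\ge1$ and skeletons with very uneven degrees, an exact criterion for the boundedness of $\mathbb E[X(r)]$ and $\mathbb E[\log_2L(r)]$ remains open.

## A Additional Proofs

### A.1 Proof of Lemma 1

(a) Let $z$ be a parent of $v$ that comes after $y$. The edge $y\to v$ lies in no v-structure, so $y$ and $z$ are adjacent, and $y\to z$ in $G$. If $z\notin K(v)$, then $y,z,v$ form a partially directed cycle in $\mathrm{Ess}(G)$, contrary to (F2).

(b) By (a), $u\in K(v)$. Every other parent of $v$ is therefore adjacent to $u$, and so is a parent of $u$. Conversely, every parent of $u$ adjacent to $v$ is a parent of $v$. This proves the identity.

A vertex $z\in D(v)\setminus K(u)$ would give an induced subgraph $z\to u-v$. A vertex $z\in K(v)\setminus\{u\}$ outside $K(u)$ would give a partially directed cycle $z\to u-v-z$. Both contradict (F2). Hence $D(v)$ and $K(v)\setminus\{u\}$ are disjoint subsets of $K(u)$, which proves the other two claims.

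(c) By (F1), the restrictions of two equivalent DAGs to the same vertex set are equivalent.

(d) Replace the DAG on the initial segment by an equivalent one, and keep all other edges of $G$. No edge enters the segment from outside. The result is therefore acyclic and has the same v-structures as $G$. ∎

### A.2 Proof of Lemma 2

Follow $v,\pi(v),\pi(\pi(v)),\dots$ until reaching a vertex whose set $K$ is empty, and read the resulting directed path forward. By Lemma 1(b), $|K|$ rises by at most one per step, and it rises only across covered edges. So at least $|K(v)|-4$ edges of the path are covered and have a tail with at least four parents. At most four of these edges meet $F$. The others are covered in $G-F$, where their tails still have at least two parents. ∎

### A.3 Proof of Lemma 3

For each ordered pair $(u,v)$ of adjacent vertices, put

$$
\beta_{uv}=\frac1{d_u+d_v}+\frac{\mathbf 1_{\{d_v\le d_u\}}}{d_v\max\{1,w_u\}}.
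$$

Then $\beta_{uv}\le2/d_v$, and both $\sum_v\beta_{uv}$ and $\sum_u\beta_{uv}$ are at most $2$. Since $\Delta_{uv}\le2d_u$ when $d_v\le d_u$, we also have $\sum_{(u,v)}\beta_{uv}/\Delta_{uv}\ge\Phi_I/2$.

Fix $0<\varepsilon\le1/4$. Call $(u,v)$ a *candidate* if

$$
t_u<\varepsilon/\Delta_{uv}\qquad\text{and}\qquad 0<t_v-t_u<\varepsilon\beta_{uv}.
$$

This has probability $\varepsilon^2\beta_{uv}/\Delta_{uv}$. So the number $T$ of candidates satisfies $\mathbb E[T]\ge\varepsilon^2\Phi_I/2$.

Condition on values of $t_u$ and $t_v$ that make $(u,v)$ a candidate. We call the candidate *spoiled* if any of the following occurs.

- Another candidate shares an endpoint with it. The expected number of such candidates is at most $8\varepsilon$, by the bounds on the sums of $\beta$.
- A vertex of $S_{uv}$ precedes $u$. This has probability at most $\varepsilon$.
- A neighbor of $v$ arrives between $u$ and $v$. This has probability at most $2\varepsilon$.

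Unspoiled candidates are vertex-disjoint covered edges. If $T'$ counts the spoiled ones, then $\mu\ge T-T'$ and $\mathbb E[T']\le11\varepsilon\,\mathbb E[T]$. Taking $\varepsilon=1/22$ proves the first claim.

Pairs with disjoint endpoints are candidates independently, so $\mathrm{Var}(T)\le(1+8\varepsilon)\mathbb E[T]\le3\,\mathbb E[T]$. The inequalities of Chebyshev and Markov give

$$
\mathbb P\big(\mu\le\tfrac14\mathbb E[T]\big)\le\mathbb P\big(T\le\tfrac12\mathbb E[T]\big)+\mathbb P\big(T'\ge\tfrac14\mathbb E[T]\big)\le\frac{12}{\mathbb E[T]}+44\varepsilon .
$$

Take $\varepsilon=((r+1)/\Phi_I)^{1/3}$. The second claim is trivial if $\varepsilon>1/8$. Otherwise $\mathbb E[T]\ge(r+1)/(2\varepsilon)\ge4(r+1)$, and the last display gives $\mathbb P(\mu\le r)\le68\varepsilon$. ∎

### A.4 Proof of Lemma 4

If $u$ has no parents, let $U_u$ count the vertices $v$ with $\mathrm{Pa}(v)=\{u\}$ and $d_v\le d_u$. Otherwise let $U_u=0$. The edges counted in this way are covered and form vertex-disjoint stars. We may reverse any one edge in each star, or none. Hence

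$$
X\ge\sum_uU_u,\qquad L\ge\prod_u(1+U_u).
$$

A neighbor $v$ with $d_v\le d_u$ is counted exactly when $u$ is first in $N(u)\cup N(v)$ and $v$ is first in $N[v]\setminus\{u\}$. This has probability $1/(|N(u)\cup N(v)|\,d_v)$. So $\mathbb E[U_u]\ge w_u/(2d_u)$, which proves the first claim.

For the second claim, fix $u$ with $w_u>0$ and condition on the initial segment ending at $u$. Suppose that $v$ and $v'$ are both counted, with $v$ before $v'$. Then the sets $N[v]\setminus\{u\}$ and $N[v']\setminus\{u\}$ avoid the segment. Moreover, $v$ is first in their union and lies outside the second set, while $v'$ is first in the second set. The conditional probability of this is at most $1/(d_vd_{v'})$.

Since $u$ has no parents with probability $1/(d_u+1)$, we obtain $\mathbb E[U_u(U_u-1)]\le2w_u^2/d_u$. Therefore $\mathbb E[U_u^2]/\mathbb E[U_u]\le1+4w_u$.

The function $\varphi(y)=\log_2(1+y)/y=\frac1{\ln2}\int_0^1(1+sy)^{-1}ds$ is convex and decreasing. Jensen's inequality for the size-biased law of $U_u$ gives

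$$
\mathbb E[\log_2(1+U_u)]\ge\mathbb E[U_u]\,\varphi(1+4w_u)\ge\frac{w_u\log_2(2+4w_u)}{2d_u(1+4w_u)}\ge\frac{\log_2(1+w_u)}{20\,d_u}.
$$

The last step uses $\log_2(1+w)\le2w$ when $w\le1$, and $w/(1+4w)\ge1/5$ when $w\ge1$. ∎

### A.5 Proof of Lemma 5

**An estimate for one edge.** Fix an ordered pair $(u,v)$ of adjacent vertices and a set $F$ of at most two other vertices. Let $\mathcal A^F_{uv}$ be the event that

- $t_u<t_v$,
- no vertex of $N(v)\setminus F$ arrives between $u$ and $v$, and
- fewer than $12$ vertices of $S_{uv}\setminus F$ precede $u$.

Let $Q^F_{uv}$ count the common neighbors of $u$ and $v$ that lie outside $F$ and precede $u$. Neither object depends on the times in $F$. We omit the superscript when $F=\emptyset$.

Put $g_{uv}(x,h)=\exp(-\Delta_{uv}x/4-d_vh/2)$. We claim that, for $j\in\{0,1,2\}$ and $h>0$,

$$
\mathbb E\Big[\binom{Q^F_{uv}}{j}\mathbf 1_{\mathcal A^F_{uv}}\ \Big|\ t_u=x,\ t_v=x+h\Big]\le C\,(d_vx)^j\,g_{uv}(x,h)^2. \tag{3}
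$$

There are at most $d_v^j$ choices of $j$ common neighbors, and all $j$ precede $u$ with probability $x^j$. Fix a choice, and let $F'$ consist of these vertices together with $F$, $u$ and $v$. Thus $|F'|\le6$. For $z\notin F'$, define the independent nonnegative variables

$$
\psi_z=1-\mathbf 1_{\{z\in N(v),\ x<t_z<x+h\}}-\tfrac12\mathbf 1_{\{z\in S_{uv},\ t_z<x\}}.
$$

Then $\mathbf 1_{\mathcal A^F_{uv}}\le2^{12}\prod_z\psi_z$, and

$$
\prod_z\mathbb E[\psi_z]\le\exp\big(-(d_v-6)h-(\Delta_{uv}-6)x/2\big)\le e^9g_{uv}(x,h)^2.
$$

This proves (3). Since $d_u+d_v\le\Delta_{uv}+2d_v$, we also have

$$
\int_0^\infty\!\!\int_0^\infty g_{uv}(x,h)\min\{1,d_vx\}\,dx\,dh\le\frac2{d_v}\min\Big\{\frac4{\Delta_{uv}},\frac{16d_v}{\Delta_{uv}^2}\Big\}\le96\,\theta_{uv}. \tag{4}
$$

**The bound on $Z_F$.** If $a\to b$ is counted by $Z_F$, then $\mathcal A^F_{ab}$ holds and $Q^F_{ab}\ge2$. By (3) with $j=0$ and $j=2$,

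$$
\mathbb P\big(a\to b\text{ is counted by }Z_F\mid t_a=x',\ t_b=x'+h'\big)\le C\big(g_{ab}(x',h')\min\{1,d_bx'\}\big)^2. \tag{5}
$$

The quantity being squared is at most one. Applying (4) and summing over $(a,b)$ gives $\mathbb E[Z_F]\le C\tau$.

**The bound on $W'_{24}$.** Let $\mathcal B_{uv}$ be the event that $v$ is deep, $\pi(v)=u$ and $|D(v)|<12$. By Lemma 1(b), it implies $\mathcal A_{uv}$ and $Q_{uv}=|\mathrm{Pa}(v)|-1\ge1$. Using (3) with $j=0$ and $j=1$, and then (4), we get $\mathbb P(\mathcal B_{uv})\le C\theta_{uv}$. Summing over $(u,v)$ gives $\mathbb E[W'_{24}]\le C\tau$.

**The bound on $W'_\infty$.** Let $\xi(x,h)$ be the conditional mean of $|K(v)|\mathbf 1_{\mathcal B_{uv}}$ given $t_u=x$ and $t_v=x+h$. We bound it in two ways.

First, $|K(v)|\le2Q_{uv}$ on $\mathcal B_{uv}$. So (3) gives $\xi(x,h)\le C\,d_vx\,g_{uv}(x,h)$.

Second, $|K(v)|\le8+Z_{\{u,v\}}$ by Lemma 2. Fix an adjacent pair $(a,b)$ disjoint from $\{u,v\}$, and condition also on $t_a=x'$ and $t_b=x'+h'$. Since $\mathcal B_{uv}\subseteq\mathcal A^{\{a,b\}}_{uv}$, the conditional probability of $\mathcal B_{uv}$ is at most $Cg_{uv}(x,h)^2$. The conditional probability that $Z_{\{u,v\}}$ counts $a\to b$ is bounded by (5). The probability that both events occur is at most the geometric mean of these two bounds, namely

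$$
C\,g_{uv}(x,h)\,g_{ab}(x',h')\min\{1,d_bx'\}.
$$

Integrate over $x'$ and $h'$ using (4), and sum over $(a,b)$. After adding the contribution of the constant $8$, we get $\xi(x,h)\le C(1+\tau)g_{uv}(x,h)$.

Together, the two bounds give $\xi(x,h)\le C(1+\tau)\,g_{uv}(x,h)\min\{1,d_vx\}$. Applying (4) and summing over $(u,v)$ completes the proof. ∎

### A.6 Proof of Lemma 6

For a sequence $\sigma$ of distinct vertices, let $G_\sigma$ be the subgraph of $H$ induced on $\sigma$ and oriented along $\sigma$. Let $u$ be the last vertex of $\sigma$. Define $f(\sigma)=\min\{|K(u)|,M\}$ if $u$ has at least two parents, and $f(\sigma)=0$ otherwise, with everything computed in $G_\sigma$. Also define

$$
\Gamma(\sigma)=\sum_{z\in\sigma,\ z\ne u}\big(f(\sigma-z)-f(\sigma)\big)^+ .
$$

Let $f_s$ and $\Gamma_s$ be the averages of $f$ and $\Gamma$ over all sequences of length $s$. By Lemma 1(c) and (d), $\sum_{s=1}^nf_s=\mathbb E[W_M]$. We bound $\sum_s\Gamma_s$ from above and from below.

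**Step 1: $\sum_s\Gamma_s\le3\,\mathbb E[W_M]$.** We first check that

$$
\sum_{z\in\sigma,\ z\ne u}\big(f(\sigma)-f(\sigma-z)\big)^+\le2f(\sigma).
$$

By Lemma 1(c), deleting $z$ can decrease $f$ only if $z$ is a parent of $u$. This settles the case in which $u$ has at most two parents. If $u$ has at least three parents, the deletion decreases $f$ by at most one, and only if $z\in K(u)$ and $|K(u)|\le M$. In that case the sum is at most $f(\sigma)$.

Deleting a uniformly chosen non-final entry from a uniform sequence of length $s$ gives a uniform sequence of length $s-1$. Hence

$$
\Gamma_s-2f_s\le(s-1)(f_{s-1}-f_s)\qquad(2\le s\le n).
$$

The right sides sum to $f_1+\dots+f_{n-1}-(n-1)f_n\le\mathbb E[W_M]$. This proves Step 1.

**Step 2: $\sum_s\Gamma_s\ge6\,\mathbb E[W_M-W'_M]$.** Say that a triple $(\sigma,v,z)$ *occurs* in an ordering of $V$ if

- $v$ is deep and $|D(v)|\ge12$,
- $\sigma$ is the initial segment ending at $u=\pi(v)$, and
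- $z$ is among the last $\min\{|\mathrm{Pa}(v)|-1,\,M/2\}$ elements of $\mathrm{Pa}(v)\setminus\{u\}$.

Each such $v$ gives at least $\frac12\min\{|K(v)|,M\}$ triples. So at least $\frac12(W_M-W_M')$ triples occur.

Fix a triple that occurs in some ordering, and let $s$ be the length of $\sigma$. For the triple to occur, the ordering must begin with $\sigma$, and $v$ must be first in $N[v]\setminus\sigma$. Its probability is therefore at most

$$
\frac{p_s}{|N[v]\setminus\sigma|},\qquad\text{where } p_s=\frac{(n-s)!}{n!}. \tag{6}
$$

Now switch: let $\sigma'$ be the sequence $\sigma$ with $z$ replaced by $v$. We claim that

$$
f(\sigma'-v)\ge f(\sigma')+12. \tag{7}
$$

Let $K'$ be the set $K(u)$ in $G_{\sigma'}$, and let $K''$ be the set $K(u)$ in $G_{\sigma'-v}=G_{\sigma-z}$. The sets $D(v)$ and $\mathrm{Pa}(v)$ still refer to the original ordering.

Since $z\notin D(v)$, Lemma 1(b) and (c) give $D(v)\subseteq K''$. In $G_{\sigma'}$, each $y\in D(v)$ forms a v-structure $v\to u\leftarrow y$, so $K'$ is disjoint from $D(v)\cup\{v\}$. Lemma 1(c) gives $K'\subseteq K''$. Hence $|K''|\ge|K'|+12$.

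In $G_{\sigma'}$, the vertex $v$ is a parent of $u$ outside $K'$. By Lemma 1(a), all members of $K'$ come after $v$ in $\sigma'$. As they avoid $D(v)$, they are elements of $\mathrm{Pa}(v)\setminus\{u\}$ that come after $z$. The choice of $z$ gives $|K'|<M/2$, so $|K'|+12\le M$. Therefore

$$
f(\sigma'-v)=\min\{|K''|,M\}\ge|K'|+12\ge f(\sigma')+12,
$$

which is (7).

A triple is determined by the pair $(\sigma',v)$ and the vertex $z\in N(v)\setminus\sigma'$. Moreover, $|N(v)\setminus\sigma'|=|N[v]\setminus\sigma|$. By (6), the probabilities of all triples leading to a given pair $(\sigma',v)$ sum to at most $p_s$. By (7), at most $\Gamma(\sigma')/12$ vertices $v$ arise with a given $\sigma'$.

The expected number of occurring triples whose sequence has length $s$ is thus at most $p_s\sum_{\sigma'}\Gamma(\sigma')/12=\Gamma_s/12$. Summing over $s$ proves Step 2.

The two steps give $\mathbb E[W_M-W_M']\le\frac12\mathbb E[W_M]$, as required. ∎

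### A.7 Proof of Theorem 2

For a perfect matching and for the complete graph, $\tau=n/8$ and all three parameters have order $n$. The matching has $X=\log_2L=n/2$, so it attains both lower bounds. The complete graph has $X=\binom n2$, so it attains the upper bound on $\mathbb E[X]$.

For the remaining bound, fix $\ell\ge2$. We construct a skeleton with $\Phi_L\le C\ell$ and $\mathbb E[\log_2L]\ge\ell^2/5$. Theorem 1 then forces $1+\tau$ to have order $\ell$, and the upper bound on $\mathbb E[\log_2L]$ is attained.

Let $k=2^{\ell^2}$, and let $m$ be large in terms of $\ell$. Take a clique $V_1$ of size $\ell m$ and an independent set $V_2$ of size $m$. Join them so that

- any two vertices of $V_1$ differ in their adjacency to at least $m/4$ vertices of $V_2$, and
- each vertex of $V_2$ has degree between $\ell m/4$ and $3\ell m/4$.

By the Chernoff bound, a uniformly random bipartite graph has these properties with probability tending to one. Finally, declare $m$ vertices of $V_1$ *special*, and attach $k$ new leaves to each.

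The edges inside $V_1$ contribute at most $\binom{\ell m}2\cdot\frac{4}{m}\cdot\frac1{2(\ell m-1)}=\ell$ to $\tau$. There are at most $\ell m^2+km$ other edges, each with $\theta_{uv}\le4/(\ell m)^2$, so they contribute $O(1)$. Outside $V_1$ we have $w_u=0$. In $V_1$ we have $w_u\le k+8$ for special vertices and $w_u\le8$ for the others. Hence $\Phi_L\le C\ell$.

Consider the first $\ell$ vertices of $V_1\cup V_2$ in the ordering. As $m\to\infty$, the probability that they all lie in $V_1$ and include a special vertex $u$ tends to

$$
\Big(\frac{\ell}{\ell+1}\Big)^{\ell}\Big(1-\Big(1-\frac1\ell\Big)^{\ell}\Big)\ge e^{-1}(1-e^{-1})>\frac15 .
$$

With probability tending to one, these $\ell$ vertices also precede all of the at most $\ell k$ leaves attached to them. On both events, they form a clique that no edge enters from outside. Reordering this clique so that $u$ comes first gives an equivalent DAG, in which all $k$ edges from $u$ to its leaves are covered. So $L\ge k$ with probability at least $1/5$. ∎

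### A.8 Proof of Theorem 4

The skeleton is regular. By Theorem 1 and Section 5.1, it suffices to find the order of $\tau$. Put $b=\lfloor\alpha m\rfloor$.

If $k=1$, then vertices at distance $j\le b$ have $\Delta_{uv}=2j+2$, because $3b<m$. Thus

$$
\tau=\frac m{4b}\sum_{j=1}^b\frac1{2j+2}=(1+o(1))\frac{\ln n}{8\alpha}.
$$

If $k\ge2$, a vertex $u$ has $O(j^{k-1})$ neighbors $v$ whose largest coordinate distance from $u$ is $j$. Each of them satisfies $\Delta_{uv}\ge2j(2b+1)^{k-1}$. So $\sum_{v\in N(u)}1/\Delta_{uv}=O(1)$. The degree has order $n$, and hence $\tau=O(1)$. Also $\tau\ge|E|/(4n^2)=\Omega(1)$. ∎

### A.9 Proof of Theorem 5

For a $d$-regular skeleton, $\mathbb E[I]$ is within absolute constants of

$$
\tau=\frac1{4d}\sum_u\sum_{v\in N(u)}\frac1{\Delta_{uv}}.
$$

(a) Since $\Delta_{uv}\le2\min\{d,n-d\}\le4n\rho(1-\rho)$, we have $\tau\ge1/(16\rho(1-\rho))$.

For the upper bound, let $A$ be the adjacency matrix. Put $P=A-\rho\mathbf 1\mathbf 1^{\mathsf T}$ and $\gamma=d(1-\rho)$. Then $\|P\|=\lambda$ and $P^2=A^2-\rho d\,\mathbf 1\mathbf 1^{\mathsf T}$. It follows that

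$$
\Delta_{uv}=2\big(\gamma-(P^2)_{uv}\big),\qquad\sum_v\big((P^2)_{uv}\big)^2\le\lambda^2(P^2)_{uu}=\lambda^2\gamma .
$$

So at most $4\lambda^2/\gamma$ neighbors $v$ of $u$ have $\Delta_{uv}<\gamma$, and each of them has $\Delta_{uv}\ge2$. Hence $\sum_{v\in N(u)}1/\Delta_{uv}\le(d+2\lambda^2)/\gamma$, which gives

$$
\tau\le\frac{1+2\lambda^2/d}{4\rho(1-\rho)}.
$$

(b) The Paley graph on $p$ vertices has degree $(p-1)/2$ and nontrivial eigenvalues $(-1\pm\sqrt p)/2$. Replace each vertex by a clique of size $k$, and each edge by a complete bipartite graph.

The new graph is regular of degree $d=k(p+1)/2-1$. Its nontrivial eigenvalues are $-1$ and $k(1\pm\sqrt p)/2-1$, so $\lambda\le k\sqrt p=\sqrt{kn}$. The $n(k-1)/2$ edges inside the cliques have $\Delta_{uv}=2$. Therefore $\tau\ge n(k-1)/(8d)\ge k/16$. ∎

### A.10 Proof of Theorem 6

We have $\Delta_{uv}\le(n-d_u)+(n-d_v)$. By concavity,

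$$
\sum_{uv\in E}\Delta_{uv}\le\sum_ud_u(n-d_u)\le n^3\rho(1-\rho).
$$

The Cauchy–Schwarz inequality now gives

$$
\tau\ge\frac1{2n}\sum_{uv\in E}\frac1{\Delta_{uv}}\ge\frac{|E|^2}{2n^4\rho(1-\rho)}=\frac{\rho}{8(1-\rho)},
$$

and Theorem 1 yields the lower bound.

A complete bipartite graph with sides $a\le b$ has $\tau=\rho/2$ and $\Phi_I\le\tau+2a/b\le5\rho$. A balanced complete $k$-partite graph is regular, with $\tau=k/8$ and $\rho/(1-\rho)=k-1$. In both cases Theorem 1 gives the matching upper bound. ∎
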